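# The Arithmetic of Perfect Privacy under Repeated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a deterministic filter can disclose about $n$ conditionally independent observations of one secret when its output must be exactly independent of that secret. We give a single-letter formula for the optimal rate for every finite channel with algebraic transition probabilities. Besides entropies, the formula involves the $p$-adic absolute values and the Galois conjugates of these probabilities. As an application, we show that for two random coins with a large common denominator the rate saturates at $h(1/4)\approx0.811$ bits per toss, even when both coins have higher entropy.

## I. Introduction

Alice's secret $X$ selects one of two coins, and a company records $n$ tosses $Y^n$ of that coin. The company wants to publish an informative summary of its record. The summary must be computed by a fixed rule, without added noise, and must reveal nothing about $X$. How many bits per toss can it carry? If one coin is fair and the other has bias $1/4$, the answer turns out to be about $0.700$. If the second coin has bias $0.49$, it is about $0.326$. If it has bias $1/3$, it is zero.

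Asoodeh, Alajaji and Linder [1] introduced the rate-privacy function, whose dual is the privacy funnel of Makhdoumi et al. [2]. Its value at zero leakage is now well understood for randomized filters. Conditions for positivity appear in [1], [3], [4]. Rassouli and Gündüz [5] reduced its computation to a linear program, and Coban, Shkel and Telatar [6] characterized the channels for which it equals $H(Y|X)$. The feasible filters in these works form a polytope. Deterministic filters are its integer points, so the linear program does not determine their performance.

The model with one secret, repeated observations and a deterministic filter comes from [1, Sec. III]. That paper gives a min-entropy lower bound on the rate when the leakage is sent to zero *after* $n\to\infty$. We ask for the rate when the leakage is zero at every $n$. In statistical language, this is the growth rate of the largest entropy of an ancillary statistic [7] of an i.i.d. sample. We know of no earlier treatment of this rate.

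The closest arithmetic results concern which probabilities a coin can produce exactly in a bounded number of tosses. Feldman et al. [8] studied this for the simulation of dice. Work on Bernoulli measures on the Cantor set [9], [10] uses the same polynomials as we do, and Galois conjugates lying in $(0,1)$ appear there as an obstruction [10]. From design theory [11], [12] we borrow the idea of combining a real solution, a divisibility condition and short integer relations to get an integer solution.

The obstruction we find is the following. A filter of rate $R$ has about $2^{nR}$ cells, so most cells contain no word whose type has entropy below $R$. The remaining words may all have probabilities divisible by large prime powers. The probability of a cell inherits this divisibility under every value of the secret, and the product formula then prevents it from being small. We prove that this obstruction, together with the counting constraints at all Galois conjugates of the channel, determines the rate.

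Section II defines the problem. Section III proves the general formula. Section IV evaluates it for rational channels and gives examples.

## II. Problem Formulation and the Zero-Leakage Rate

Let $\mathcal X$ and $\mathcal Y$ be finite, let $k=|\mathcal Y|$, and assume $P_X(x)>0$ for all $x$. The distributions $P_x=P_{Y|X}(\cdot|x)$ are the *rows* of the channel. Given $X=x$, the observations $Y_1,\dots,Y_n$ are i.i.d. with law $P_x$. Logarithms are binary, $h$ is the binary entropy, and $\mathcal P(S)$ is the set of distributions on $S\subseteq\mathcal Y$.

A function $f$ on $\mathcal Y^n$ is a *private filter* if $f(Y^n)$ is independent of $X$. As in the construction in [1], its output alphabet may grow with $n$. Put
$$\tilde g_{n,0}(X;Y)=\frac1n\max_{f\text{ private}}H(f(Y^n)),\qquad G=\lim_{n\to\infty}\tilde g_{n,0}(X;Y).$$
Private filters applied to disjoint blocks have independent outputs that are jointly independent of $X$. By superadditivity, the limit exists and equals the supremum over $n$.

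A private output $Z$ satisfies $H(Z)=H(Z|X=x)$ for every $x$, so
$$G\le H_{\min}:=\min_xH(P_x).$$
If the leakage only has to tend to zero, every $R<H_{\min}$ is attainable by the ranking idea of Elias [13]: display the rank of $Y^n$ in its type class modulo $\lfloor2^{nR}\rfloor$. The gap $H_{\min}-G$ is therefore the cost of exactness.

An *$n$-type* is a vector $t\in\mathbb Z_{\ge0}^{\mathcal Y}$ with sum $n$. There are at most $(n+1)^k$ of them, and the number of words of type $t$ is $\binom nt=2^{nH(t/n)+O(\log n)}$. The *enumerator* of a subset of $\mathcal Y^n$ is the form
$$c(u)=\sum_tc_tu^t,\qquad u^t=\prod_yu_y^{t_y},$$
where $c_t$ counts its words of type $t$. A filter is private exactly when the enumerator of each cell $f^{-1}(z)$ takes the same value at all rows.

*Remark 1.* If $|\mathcal X|\ge2$, then $G=0$ for Lebesgue-almost every channel. An enumerator that is constant on the simplex equals its value at a vertex, which is $0$ or $1$. Each of the countably many others satisfies $c(P_x)=c(P_{x'})$, for $x\ne x'$, only on a null set. This says nothing about channels specified by finitely many digits. From now on, all entries of the channel are algebraic, and zero entries are allowed.

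## III. A Single-Letter Characterization of $G$

### A. Conjugates and Admissible Vectors

Let $F$ be the set of numbers $q$ for which some $g\in\mathbb Q[u]$ satisfies $g(P_x)=q$ for all $x$. It is a $\mathbb Q$-subalgebra of each number field $\mathbb Q(P_x)\subset\mathbb R$, and hence is a number field. It contains the cell probabilities of every private filter. Let $\Sigma$ be the set of its embeddings into $\overline{\mathbb Q}\subset\mathbb C$, and write $\mathrm{id}$ for the inclusion.

For each prime $p$, fix an extension $|\cdot|_p$ of the $p$-adic absolute value to $\overline{\mathbb Q}$, with $|p|_p=1/p$. Put $|\cdot|_\infty=|\cdot|$. Sums over $p$ run over primes only. The product formula states that
$$\sum_\sigma\log|\sigma q|+\sum_p\sum_\sigma\log|\sigma q|_p=0,\qquad 0\ne q\in F.\tag{1}$$

**Definition 1.** A *conjugate* of the channel is a vector $Q=\gamma P_x$, where $\gamma$ is an automorphism of $\overline{\mathbb Q}$. We write $\mathcal C$ for the finite set of conjugates, $\mathcal C^+$ for those that are probability vectors, and $S_Q$ for the support of $Q$.

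The entries of every conjugate sum to $1$. If $g$ represents $q\in F$ as above, then $\gamma q=g(Q)$. So $\gamma|_F$ depends only on $Q$, and we denote it by $\sigma_Q$. Every embedding arises in this way. Moreover $\sigma_{P_x}=\mathrm{id}$, and $\sigma_Q$ is real when $Q\in\mathcal C^+$. A cell of a private filter, with enumerator $c$ and probability $q$, satisfies
$$c(Q)=\sigma_Qq\qquad\text{for all }Q\in\mathcal C.\tag{2}$$

Consider vectors $r\in\mathbb R^\Sigma$ with $r_{\bar\sigma}=r_\sigma$. Write $r_Q=r_{\sigma_Q}$, and call $R=r_{\mathrm{id}}$ the *rate* of $r$. Such a vector describes a cell with $|\sigma q|\approx2^{-nr_\sigma}$. For $T\in\mathcal P(S_Q)$ and $p\le\infty$, define
$$\ell_p(Q,T)=\sum_{y\in S_Q}T(y)\log|Q(y)|_p,\qquad\lambda_Q(T)=-r_Q-\ell_\infty(Q,T).$$
For $n$-types supported in $S_Q$, this gives
$$|Q^t|=2^{-nr_Q}\,2^{-n\lambda_Q(t/n)}.\tag{3}$$
For $Q\in\mathcal C^+$ we also have
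$$\lambda_Q(T)=H(T)+D(T\|Q)-r_Q.\tag{4}$$

Below, $S$ always ranges over the supports of the rows. For $T\in\mathcal P(S)$ and $\delta\ge0$, put
$$\mu_S(T)=\min\Big\{H(T)-R,\ \min_{Q\in\mathcal C^+,\ S_Q\supseteq S}\lambda_Q(T)\Big\},\qquad\mathcal K_S^\delta=\{T\in\mathcal P(S):\mu_S(T)\ge\delta\},$$
$$\Phi^\delta(r)=\sum_p\sum_{\sigma\in\Sigma}\ \min_{Q:\,\sigma_Q=\sigma}\ \max_{T\in\mathcal K^\delta_{S_Q}}\ell_p(Q,T).$$
The function $\mu_S$ will bound the exponent of the number of words of each type in a cell. A prime contributes to $\Phi^\delta$ only if some nonzero entry of a conjugate has $|\cdot|_p\ne1$. We call these finitely many primes *relevant*.

**Definition 2.** The vector $r$ is *admissible* if both of the following hold.

- **(A)** For every $Q\in\mathcal C$, some $T\in\mathcal K^0_{S_Q}$ satisfies $\mu_{S_Q}(T)\ge\lambda_Q(T)$.
- **(B)** $\sum_\sigma r_\sigma\le\Phi^0(r)$.

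Theorem 1 will show that $G$ is the largest rate of an admissible vector. Since $\mu_S$ is jointly concave and $\lambda_Q$ is affine in $(r,T)$, this is a finite-dimensional convex program.

We will use the bound
$$\Phi^0(r)\le\Delta:=\sum_p\sum_\sigma\min_{Q:\,\sigma_Q=\sigma}\log\max_y|Q(y)|_p.$$
Here $\Delta\ge0$, by the ultrametric inequality and $\sum_yQ(y)=1$.

### B. The Upper Bound

**Lemma 1.** *There is an admissible vector of rate at least $G$.*

*Proof.* Let $Z$ be the output of an optimal private filter of length $n$. For each cell with probability $q_z>0$ and enumerator $c^z$, let $\Lambda_z=\sum_tc^z_t/\binom nt$. The cells are disjoint, so $\mathbb E[\Lambda_Z/q_Z]\le(n+1)^k$. Hence $\Lambda_Z/q_Z>n^2(n+1)^k$ with probability at most $n^{-2}$.

Also $0\le-\log q_Z\le Bn$ for a constant $B$. It follows that $-\log q_Z\ge H(Z)-1$ with probability at least $1/(Bn+1)$. For large $n$, some cell therefore satisfies
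$$0<q\le2^{1-H(Z)},\qquad c_t\le2^{o(n)}\,q\binom nt\quad\text{for all }t.\tag{5}$$

Set $r^{(n)}_\sigma=-\frac1n\log|\sigma q|$. By (2), $|\sigma_Qq|\le\|Q\|_1^n$ and $|\sigma_Qq|_p\le\max_y|Q(y)|_p^n$. So each coordinate of $r^{(n)}$ is bounded below, and by (1) their sum is at most $\Delta$. Pass to a subsequence with $r^{(n)}\to r$. By (5), $R\ge G$.

Fix $Q\in\mathcal C$, and let $p$ be a relevant prime or $\infty$. Choose $t$ maximizing $|c_tQ^t|_p$. Since $c(Q)\ne0$, we have $c_t\ge1$ and $t$ is supported in $S_Q$. Along a further subsequence, $t/n\to T$ and $\frac1n\log c_t\to\xi\ge0$.

By (5), $\xi\le H(T)-R$. If $Q'\in\mathcal C^+$ and $S_{Q'}\supseteq S_Q$, then $c_tQ'^{\,t}\le c(Q')=\sigma_{Q'}q$, so $\xi\le\lambda_{Q'}(T)$. Thus $\mu_{S_Q}(T)\ge\xi\ge0$.

For $p=\infty$, the inequality $|\sigma_Qq|\le(n+1)^kc_t|Q^t|$ gives $\xi\ge\lambda_Q(T)$. This proves (A).

For a relevant prime, the ultrametric inequality gives $|\sigma_Qq|_p\le|Q^t|_p$, and so
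$$\frac1n\log|\sigma_Qq|_p\le\max_{T'\in\mathcal K^0_{S_Q}}\ell_p(Q,T')+o(1).$$
At all other primes, $|\sigma_Qq|_p\le1$. Minimizing over the conjugates with $\sigma_Q=\sigma$, summing over $p$ and $\sigma$, and applying (1) proves (B). ∎

### C. Tools for the Construction

We first show that the constraints can be made strict at an arbitrarily small cost in rate.

**Lemma 2.** *Let $r^*$ be admissible with rate $R^*>0$. There are a vector $r$ with rate $R>0$ arbitrarily close to $R^*$, a number $\delta>0$, and points $T_Q\in\mathcal P(S_Q)$ with $\mu_{S_Q}(T_Q)>\delta$, such that:*

- **(a)** *If $Q\notin\mathcal C^+$, then $\lambda_Q(T_Q)<\mu_{S_Q}(T_Q)$.*
- **(b)** *If $Q,Q'\in\mathcal C^+$ are distinct and $S_{Q'}\supseteq S_Q$, then $\lambda_Q(T_Q)<\lambda_{Q'}(T_Q)$.*
- **(c)** *If $Q\in\mathcal C^+$, then $T_Q=Q$ when $\sigma_Q=\mathrm{id}$, and $\lambda_Q(T_Q)<H(T_Q)-R$ otherwise.*
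- **(d)** *$\sum_\sigma r_\sigma<\Phi^\delta(r)$.*

*Proof.* For $r^*$, let $T^*_Q$ witness (A) and let $T^*_{Q,p}$ attain the maxima in (B). These points have $\mu\ge0$. They satisfy the weak forms of the inequalities in (a)–(c) and of
$$\sum_\sigma r_\sigma<\sum_p\sum_\sigma\min_{Q:\,\sigma_Q=\sigma}\ell_p(Q,T_{Q,p}).\tag{6}$$
For $Q\in\mathcal C^+$, condition (A) and (4) give $r^*_Q\ge R^*+D(T^*_Q\|Q)$. Hence $T^*_Q=Q$ when $\sigma_Q=\mathrm{id}$. In particular $H(P_x)\ge R^*>0$, so every support has at least two letters.

Call $\sigma$ *positive* if $\sigma=\sigma_Q$ for some $Q\in\mathcal C^+$. Every $Q\notin\mathcal C^+$ has $\|Q\|_1>1$, so we can choose $\eta>0$ smaller than $\log\|Q\|_1$ for all such $Q$. Let $r^\circ_\sigma=0$ for positive $\sigma$ and $r^\circ_\sigma=-\eta$ otherwise.

We have $\sum r^\circ_\sigma<\Delta$. This is clear if some embedding is not positive. If all are positive, then $\Delta\ge\sum r^*_\sigma>0$.

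At $r^\circ$, (4) gives $\mu_S=H$, and so $\Phi^0(r^\circ)=\Delta$. We can therefore choose points $T^\circ_{Q,p}$ of positive entropy that satisfy (6). Let $T^\circ_Q(y)=|Q(y)|/\|Q\|_1$. These points also have positive entropy, and
$$\lambda_Q(T^\circ_Q)=H(T^\circ_Q)-\log\|Q\|_1-r^\circ_Q.$$
This gives (a) and the weak form of (c). Property (b) holds because $D(Q\|Q')>0$.

Now take the convex combination of the two systems of vectors and points, with a small positive weight on the second. By concavity, $\mu>0$ at all the resulting points, (a), (b) and (6) hold, and (c) holds weakly. Decreasing $r_{\mathrm{id}}$ slightly preserves the strict inequalities and makes the inequality in (c) strict. Finally, take $\delta$ below the values of $\mu$ at these finitely many points. Then (6) implies (d). ∎

For a number field $K$, let $K_{\mathbb R}=K\otimes_{\mathbb Q}\mathbb R$. We view it as the space of vectors $(z_\sigma)$ indexed by the embeddings of $K$ with $z_{\bar\sigma}=\overline{z_\sigma}$, under the maximum norm. The ring of integers $\mathcal O_K$ is a full lattice in this space. The next lemma is standard.

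**Lemma 3.** *There is a constant $C_F$ with the following property. If $\mathfrak b$ is a nonzero fractional ideal of $F$, $\rho_\sigma=\rho_{\bar\sigma}>0$, and $\prod_\sigma\rho_\sigma\ge C_F\,\mathrm{Nm}(\mathfrak b)$, then some $q\in\mathfrak b$ satisfies $|\sigma q-\rho_\sigma|\le\rho_\sigma/2$ for all $\sigma$.*

*Proof.* Let $\omega$ be the covering radius of $\mathcal O_F$. By Minkowski's theorem [14, Ch. I, §5], a box centered at zero contains a nonzero point of $\mathfrak b$ once the product of its radii exceeds a constant times $\mathrm{Nm}(\mathfrak b)$. So, for large $C_F$, there is $0\ne b\in\mathfrak b$ with $|\sigma b|\le\rho_\sigma/(2\omega)$ for all $\sigma$. Choose $a\in\mathcal O_F$ within $\omega$ of $(\rho_\sigma/\sigma b)_\sigma$, and put $q=ab$. ∎

Two types are *adjacent* if one is obtained from the other by changing one letter. The next lemma plays the role of carrying in a digit expansion.

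**Lemma 4.** *Let $P$ be a row, let $K=\mathbb Q(P)$, and let $\mathcal T$ be a connected set of $n$-types supported in $S_P$. Suppose that $\beta\in\sum_{t\in\mathcal T}P^t\mathcal O_K$ and that $\beta=\sum_{t\in\mathcal T}z_tP^t$ with $z_t\in K_{\mathbb R}$. Then $\beta=\sum_{t\in\mathcal T}\alpha_tP^t$, where $\alpha_t\in\mathcal O_K$ and $\|\alpha_t-z_t\|$ is bounded by a constant depending only on $P$.*

*Proof.* Choose an integer $L\ge1$ with all $LP(y)\in\mathcal O_K$. If $t'$ is obtained from $t$ by changing $y$ to $y'$, then
$$LP(y')\,P^t-LP(y)\,P^{t'}=0.$$
Each edge thus gives a bounded vector of $\mathcal O_K^{\mathcal T}$ in the kernel of $z\mapsto\sum z_tP^t$. The edges of a spanning tree give $|\mathcal T|-1$ linearly independent vectors. These span the kernel over $K$, and hence over $K_{\mathbb R}$.

By hypothesis there is an integral solution $\alpha^0$. Expand $z-\alpha^0$ in the tree vectors, round each coefficient to a nearest element of $\mathcal O_K$, and add the result to $\alpha^0$. Each type lies on fewer than $k^2$ edges, so the error in each coordinate is bounded. ∎

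**Lemma 5.** *For every large $\nu$ there is a real form $W$ of degree $\nu$ that vanishes on $\mathcal C\setminus\mathcal C^+$ and in which every monomial of degree $\nu$ has coefficient at least $1$.*

*Proof.* Write $J=\sum_yu_y$ and let $Q\notin\mathcal C^+$. If $Q$ is real, take the form $\sum_y(u_y-Q(y)J)^2$. If some $Q(y)$ is not real, take $(u_y-Q(y)J)(u_y-\overline{Q(y)}J)$. In either case the form is real, vanishes at $Q$, and is strictly positive on the simplex.

Pólya's theorem [15, §2.24] states that a real form strictly positive on the simplex has all coefficients positive after multiplication by any sufficiently large power of $J$. Apply it to the product of these forms and rescale. ∎

### D. The Optimal Rate

**Theorem 1.** *For every finite channel with algebraic entries,*
$$G=\max\{r_{\mathrm{id}}:\ r\text{ is admissible}\}.$$

*Proof.* By Lemma 1 and $G\ge0$, it suffices to prove $G\ge R$ for $r,\delta,T_Q$ as in Lemma 2. We construct one enumerator with the same value $q\approx2^{-nR}$ at all rows, and then pack almost $1/q$ cells having this enumerator.

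*Preparation.* For $Q\notin\mathcal C^+$, let $\kappa_Q$ be the maximum of $\mu_{S_Q}-\lambda_Q$ on $\mathcal K^\delta_{S_Q}$. It is positive by (a). Replace $T_Q$ by a maximizer, using the same one for $Q$ and $\bar Q$.

Call an $n$-type $t$ a *rounding* of $T$ if $\|t-nT\|_\infty<1$. Let $\mathcal T_S$ be the set of all roundings of points of $\mathcal K_S^\delta$. Its members are supported in $S$. The roundings of a single point form a nonempty connected set, and a rounding of $T$ is also a rounding of all nearby points. Since $\mathcal K^\delta_S$ is convex, $\mathcal T_S$ is connected. If $S\subseteq S'$, then $\mu_S\le\mu_{S'}$ on $\mathcal P(S)$, so
$$\mathcal T_S\subseteq\mathcal T_{S'}.\tag{7}$$
Fix a rounding $t_Q$ of each $T_Q$, with $t_{\bar Q}=t_Q$.

Let $\pi_S$ be a monomial of degree $k$ involving exactly the variables in $S$. Then $\pi_S(Q)\ne0$ if and only if $S\subseteq S_Q$.

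Choose one row $P_i$ from each Galois orbit in $\mathcal C$. Denote its support, field and ring of integers by $S_i$, $K_i$ and $\mathcal O_i$. The embeddings of $K_i$ correspond bijectively to the conjugates of $P_i$. By the Chinese remainder theorem, evaluation $\mathbb Q[u]\to\prod_iK_i$ is onto. Apply this to an integral basis of each $\mathcal O_i$ divided by $\pi_{S_i}(P_i)$, clear denominators, and homogenize with powers of $\sum u_y$. We obtain positive integers $C,\nu$ and additive maps $E_i$ from $\mathcal O_i$ to the integer forms of degree $\nu$ such that
$$(\pi_{S_i}E_i(\alpha))(P_j)=\begin{cases}C\alpha,&j=i,\\0,&j\ne i.\end{cases}\tag{8}$$
The coefficients of $E_i(\alpha)$ are $O(\|\alpha\|)$. Take $\nu$ large enough for Lemma 5, and put $V_S=\pi_SW$. These forms have degree $e=k+\nu$ and do not depend on $n$. The filter will have length $N=n+e$.

*Step 1: the cell probability.* Let
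$$\mathfrak a_i=\sum_{t\in\mathcal T_{S_i}}P_i^t\,\mathcal O_i,\qquad\mathfrak b=F\cap\bigcap_i\mathfrak a_i.$$
Membership in a fractional ideal is decided by valuations. So an element $q\in F$ lies in $\mathfrak b$ exactly when
$$|\sigma q|_p\le b_{\sigma,p}:=\min_{Q:\,\sigma_Q=\sigma}\ \max_{t\in\mathcal T_{S_Q}}|Q^t|_p\qquad\text{for all }\sigma,p.$$
Two embeddings that induce the same $p$-adic absolute value on $F$ differ by an automorphism of $\overline{\mathbb Q}$ preserving $|\cdot|_p$. Hence $b_{\sigma,p}$ depends only on that absolute value. It equals $1$ unless $p$ is relevant, and rounding it down to the value group of $F$ costs a factor of at most $p$. Therefore
$$-\log\mathrm{Nm}(\mathfrak b)=\sum_{p,\sigma}\log b_{\sigma,p}+O(1)=n\Phi^\delta(r)+O(1).$$
By (d) and Lemma 3, for large $n$ there is $q\in C\mathfrak b$ with
$$|\sigma q-2^{-nr_\sigma}|\le\tfrac12\,2^{-nr_\sigma}\qquad\text{for all }\sigma.\tag{9}$$
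In particular, $\sigma_Qq>0$ for every $Q\in\mathcal C^+$.

*Step 2: an approximate enumerator.* Fix $\epsilon>0$ smaller than $\delta$, than every $\kappa_Q$, and than half the sup-norm distance between any two points of $\mathcal C^+$. For $Q\in\mathcal C^+$ with $\sigma_Q=\mathrm{id}$, let $B_Q$ be the closed $\epsilon$-ball about $Q$ in $\mathcal P(S_Q)$. We also take $\epsilon$ small enough that $B_Q\subseteq\mathcal K^\delta_{S_Q}$ and that the inequalities (b) for $Q$ hold throughout $B_Q$.

For $t\in\mathcal T_S$, let $w_{S,t}$ be the sum of the following positive weights:

1. the reserve $2^{n(\mu_S(t/n)-\epsilon)}$;
2. the weight $q\binom nt/V_S(Q)$, for each $Q\in\mathcal C^+$ with $S_Q=S$, $\sigma_Q=\mathrm{id}$ and $t/n\in B_Q$;
3. the weight $\sigma_Qq/(V_S(Q)Q^t)$, for each $Q\in\mathcal C^+$ with $S_Q=S$, $\sigma_Q\ne\mathrm{id}$ and $t=t_Q$.

The reserve ensures that $\min w_{S,t}\to\infty$. By (3), (4) and (9), the weight added at $t$ on behalf of $Q\in\mathcal C^+$ is at most $2^{n\lambda_Q(t/n)+o(n)}$, with equality at $t=t_Q$. Define
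$$c^*(u)=\sum_SV_S(u)\sum_{t\in\mathcal T_S}w_{S,t}u^t.$$
We claim that, for every $Q\in\mathcal C$,
$$|\sigma_Qq-c^*(Q)|+\sum_{t\in\mathcal T_{S_Q}}|Q^t|=o\big(w_{S_Q,t_Q}|Q^{t_Q}|\big).\tag{10}$$
To check this, measure both sides in units of $2^{-nr_Q}$, and recall that there are only polynomially many types.

Suppose first that $Q\in\mathcal C^+$. Then $w_{S_Q,t_Q}Q^{t_Q}\ge2^{-o(n)}$, so it suffices to show that the left side is exponentially small. Only supports $S\subseteq S_Q$ contribute to $c^*(Q)$.

- The weights added on behalf of $Q$ contribute exactly $\sigma_Qq$ in case 3. In case 2 they contribute $q$ times the probability that the empirical distribution of $n$ samples from $Q$ lies in $B_Q$. That probability is exponentially close to $1$.
- The weights added on behalf of another $Q'\in\mathcal C^+$ contribute exponentially little, by (3) and by (b) with $Q$ and $Q'$ interchanged.
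- Each reserve contributes $O(2^{-n\epsilon})$, since $\mu_S\le\lambda_Q$.
- Each $|Q^t|$ is at most $2^{-n\delta+o(n)}$, since $\lambda_Q\ge\delta$ on $\mathcal K^\delta_{S_Q}$.

Suppose next that $Q\notin\mathcal C^+$. Then $c^*(Q)=0$ because $W(Q)=0$. In the same units,
$$|\sigma_Qq|\le\tfrac32,\qquad|Q^t|\le2^{n(\kappa_Q-\delta)+o(n)},\qquad w_{S_Q,t_Q}|Q^{t_Q}|\ge2^{n(\kappa_Q-\epsilon)-o(n)}.$$
Since $\epsilon<\min\{\delta,\kappa_Q\}$, (10) follows.

*Step 3: an exact enumerator.* Round the coefficients of $w_{S,t}W$ to the nearest multiples of $CL^e$, where $L\ge1$ is an integer making every $LP_i(y)$ integral. Call the resulting form $U'_{S,t}$, and put $c'=\sum_{S,t}\pi_Su^tU'_{S,t}$.

The value $(\pi_SU'_{S,t})(P_i)$ lies in $C\mathcal O_i$ and vanishes unless $S\subseteq S_i$. By (7) and $q\in C\mathfrak b$,
$$\beta_i:=\frac{q-c'(P_i)}C\in\mathfrak a_i.$$
Under the embedding of $K_i$ corresponding to a conjugate $Q$, this number becomes $\beta_Q=(\sigma_Qq-c'(Q))/C$. By (7), $|c'(Q)-c^*(Q)|=O\big(\sum_{t\in\mathcal T_{S_Q}}|Q^t|\big)$. Thus (10) gives $|\beta_Q/Q^{t_Q}|=o(w_{S_Q,t_Q})$.

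Define $z_t\in(K_i)_{\mathbb R}$ by letting its $Q$-coordinate be $\beta_Q/Q^t$ if $t=t_Q$, and zero otherwise. Then $\beta_i=\sum_tz_tP_i^t$. By Lemma 4, there are $\alpha_{i,t}\in\mathcal O_i$ with
$$\beta_i=\sum_{t\in\mathcal T_{S_i}}\alpha_{i,t}P_i^t,\qquad\|\alpha_{i,t}\|=o(w_{S_i,t})\ \text{ uniformly in }t.$$
Set
$$U_{S,t}=U'_{S,t}+\sum_{i:\,S_i=S}E_i(\alpha_{i,t}),\qquad c=\sum_{S,t}\pi_Su^tU_{S,t}.$$
Every coefficient of $W$ is at least $1$, so $U_{S,t}=(1+o(1))w_{S,t}W$ coefficientwise. Hence $c$ is a form of degree $N$ with nonnegative integer coefficients, and $c\le(1+o(1))c^*$ coefficientwise.

By (8), $c(P_i)=c'(P_i)+C\beta_i=q$. Every row has the form $P_x=\gamma P_i$ with $\gamma|_F=\sigma_{P_x}=\mathrm{id}$. Therefore $c(P_x)=q$ for all $x$.

*Step 4: packing.* For an $N$-type $s$ and an $e$-type $j\le s$, we have $\binom n{s-j}\le\binom Ns(s/n)^j$. So the coefficient of $u^s$ in $V_S\sum_t\binom ntu^t$ is at most $\binom NsV_S(s/n)$.

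The weights of kinds 1 and 3 are $o\big(q\binom nt\big)$, by the definition of $\mu_S$ and by (c), respectively. They contribute $o\big(q\binom Ns\big)$ to $c^*_s$. For large $n$, weights of kind 2 contribute to $c^*_s$ for at most one $Q$, and in that case $\|s/n-Q\|_\infty\le\epsilon+e/n$. Their contribution is at most $q\binom NsV_{S_Q}(s/n)/V_{S_Q}(Q)$.

Thus there is a constant $A$, independent of $\epsilon$, such that for large $n$
$$c_s\le(1+A\epsilon)\,q\binom Ns\qquad\text{for all }s.$$
We can therefore choose $M=\lfloor1/((1+A\epsilon)q)\rfloor$ disjoint subsets of $\mathcal Y^N$, each with enumerator $c$. Let $Z$ be the index of the subset containing $Y^N$, or $0$ if there is none. Under every row, $Z$ has law $(1-Mq,q,\dots,q)$, so the filter is private. By (9),
$$\frac{H(Z)}N\ge\frac{Mq\log(1/q)}N\longrightarrow\frac R{1+A\epsilon}.$$
Letting $\epsilon\to0$ gives $G\ge R$. ∎

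The proof also shows that no rate is lost by requiring the output to be exactly uniform, apart from one erasure symbol of small probability.

## IV. Exact Privacy vs. Vanishing Leakage

### A. Calculation of $G$ for Rational Channels

For a rational channel and $0\le R\le H_{\min}$, define
$$\Psi(R)=\sum_p\ \min_x\ \max_{\substack{T\in\mathcal P(S_{P_x})\\H(T)\ge R}}\ \sum_yT(y)\log|P_x(y)|_p.$$

**Theorem 2.** *For every rational channel,*
$$G=\max\{R\in[0,H_{\min}]:\ R\le\Psi(R)\}.$$
*Let $d_x$ be the least common denominator of row $x$. Then $G\le\log\gcd_xd_x$, and $G>0$ if and only if $\gcd_xd_x>1$.*

*Proof.* Here $F=\mathbb Q$, and the conjugates are the rows themselves. By (4), $\mu_S=H-R$. Condition (A) forces $T=P_x$ and reduces to $R\le H_{\min}$. Condition (B) is $R\le\Psi(R)$. The formula now follows from Theorem 1.

The function $\Psi$ is nonincreasing, and $\Psi(0)=\log\gcd_xd_x$. If the gcd exceeds $1$, no row is a point mass. Then $H_{\min}>0$ and $\Psi$ is continuous at $0$, so small positive rates are feasible. ∎

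**Example 1.** Let $P_0=(\frac12,\frac12)$ and $P_1=(\frac ad,\frac bd)$, with $1\le a\le b$ coprime and $a+b=d$. If $d$ is odd, then $G=0$.

Suppose $d$ is even, and write $R=h(\tau)$ with $\tau\le\frac12$. The constraint $H(T)\ge R$ says that both entries of $T$ are at least $\tau$. The prime $2$ contributes $1$ to $\Psi$, the primes dividing $ab$ together contribute $-\tau\log(ab)$, and the others contribute nothing. Hence
$$G=h\big(\min\{a/d,\tau^*\}\big),\qquad\text{where }\tau^*\in(0,\tfrac12]\text{ solves }\ h(\tau)+\tau\log(ab)=1.$$
This gives the three values in the introduction. For bias $0.49$, exactness lowers the rate from more than $0.999$ to about $0.326$.

In an irrational channel, the rate can be limited by a distribution that never generates the data.

**Example 2.** Let $P_0=(\frac12,\frac12)$ and $P_1=(\alpha,1-\alpha)$ with $\alpha=(3+2\sqrt2)/8$, so that $H_{\min}\approx0.84$. Again $F=\mathbb Q$. There is now a third conjugate, the coin with bias $\alpha'=(3-2\sqrt2)/8\approx0.021$, and (A) reads $R\le h(\alpha')$.

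The numbers $3\pm2\sqrt2$ are units, and $5\pm2\sqrt2$ generate the two primes above $17$. So (B) reads $h(\tau)\le1-\tau\log17$, which holds at $\tau=\alpha'$. Therefore $G=h(\alpha')\approx0.149$.

### B. Channels Given to High Precision

One might expect a large common denominator to remove the arithmetic obstruction. The numerators grow along with it, however, and they impose a ceiling that depends only on the alphabet sizes.

**Theorem 3.** *Fix $m,k\ge2$. Choose $m$ rows independently and uniformly among the probability vectors $(a_{xy}/d)_{y\in\mathcal Y}$ with positive integers $a_{xy}$. As $d\to\infty$,*
$$G-\min\Big\{H_{\min},\ h\Big(\frac1{mk}\Big)+\Big(1-\frac1{mk}\Big)\log(k-1)\Big\}\longrightarrow0\quad\text{in probability}.$$

*Proof.* Let $\tau(R)$ be the least possible value of an entry of $T\in\mathcal P(\mathcal Y)$ subject to $H(T)\ge R$. It is zero for $R\le\log(k-1)$. For larger $R$, it is the inverse of the increasing function $h(\tau)+(1-\tau)\log(k-1)$ on $[0,1/k]$.

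Writing $v_p$ for the exponent of $p$, we have
$$\Psi(R)=\log d-\sum_p(\log p)\,\max_x\min_{H(T)\ge R}\sum_yT(y)v_p(a_{xy}).$$
Fix $p$, and let $v\ge v'$ be the two largest of the $mk$ numbers $v_p(a_{xy})$. The max-min above lies between $\tau(R)v$ and $\tau(R)v+v'$. Also $v\le\sum_{x,y}v_p(a_{xy})\le v+mkv'$. Summing over $p$ gives, uniformly in $R$,
$$\Psi(R)=\log d-\tau(R)\sum_{x,y}\log a_{xy}+O\Big(\sum_{(x,y)\ne(x',y')}\log\gcd(a_{xy},a_{x'y'})\Big).$$

Each numerator takes any given value with probability $O(1/d)$, so $\log a_{xy}/\log d\to1$ in probability.

Two numerators in different rows, or in one row when $k\ge3$, take any given pair of values with probability $O(d^{-2})$. Both are then divisible by $j$ with probability $O(j^{-2})$, so their gcd is bounded in probability. When $k=2$, the gcd within a row divides $d$ and equals $j$ with probability $O(1/j)$. Since $d$ has $d^{o(1)}$ divisors, the logarithm of this gcd is $o(\log d)$ in probability.

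It follows that $\Psi(R)/\log d-(1-mk\,\tau(R))\to0$ in probability, uniformly in $R$. Fix $\eta>0$. With probability tending to one, the inequality $R\le\Psi(R)$ holds whenever $\tau(R)\le\frac1{mk}-\eta$ and fails whenever $\tau(R)\ge\frac1{mk}+\eta$. Theorem 2 completes the proof. ∎

For two coins, the ceiling is $h(1/4)\approx0.811$.

Theorem 1 and Remark 1 leave open a null set of channels with transcendental entries. Some of these have positive rate. For any binary symmetric channel, for instance, the filter $(Y_i\oplus Y_{i+1})_{i<n}$ attains $H_{\min}$. Does $G$ have a single-letter formula for all such channels?

## V. Conclusion

We determined the rate of deterministic disclosure with exactly zero leakage from repeated observations of a secret, for every finite algebraic channel. The rate is the value of a convex program that combines counting constraints at the Galois conjugates of the channel with one inequality from the product formula. For rational channels it reduces to a scalar condition. The rate can lie strictly between zero and the vanishing-leakage rate $\min_xH(Y|X=x)$, and the gap can persist however precisely the channel is specified.
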